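# Susceptibility, Mixing and Cutoff for Weighted Quadratic Gibbs Samplers on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform random-scan Gibbs sampler for the density proportional to $\exp\{-a\sum_{i<j}c_{ij}(x_i-x_j)^2\}$ on $[0,1]^d$, where $d\ge2$, $a\ge0$ and $c_{ij}\ge0$ are arbitrary. Let $\chi$ be the largest eigenvalue of the covariance matrix after an explicit diagonal rescaling. Up to universal constants, the relaxation time is $d\chi$, and the worst-start total-variation mixing time is $d\chi\log(1/\epsilon)$ at every accuracy $\epsilon\le1/(2d)$. At accuracy $1/4$ our bounds differ by at most a factor of order $\log d$, and every term of the upper bound is needed. We also bound the mixing window. Along any sequence of parameters, the chain started at $(1,\dots,1)$ has cutoff if and only if the ratio of its mixing time to the relaxation time diverges. Worst-start cutoff holds if the worst-start ratio grows faster than $1+a\max_i\sum_jc_{ij}$. The upper bounds in terms of $\chi$ and the worst-start cutoff use a recent continuous-spin version of the Ding–Song–Sun inequality.

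## 1 Model and main bounds

Fix $d\ge2$, $a\ge0$ and a symmetric nonnegative matrix $C=(c_{ij})$ with zero diagonal. On $Q=[0,1]^d$ put

$$V(x)=a\sum_{i<j}c_{ij}(x_i-x_j)^2,\qquad \pi(dx)\propto e^{-V(x)}dx .$$

The kernel $P_i$ redraws coordinate $i$ from its conditional law under $\pi$, and $P=d^{-1}\sum_iP_i$. This operator is positive semidefinite on $L^2(\pi)$, and $t_{\rm rel}$ denotes its inverse spectral gap. Set

$$\Delta_x(t)=\mathrm{TV}(P^t(x,\cdot),\pi),\qquad t_x(\epsilon)=\min\{t:\Delta_x(t)\le\epsilon\},\qquad t_{\rm mix}(\epsilon)=\sup_{x\in Q}t_x(\epsilon).$$

Write $\mathbf 1=(1,\dots,1)$, $W=\sum_{i<j}c_{ij}$, $c_i=\sum_jc_{ij}$ and $c_{\max}=\max_ic_i$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

Gerencsér [2] treated $d=2$. Gerencsér and Ottolini [3] found the Wasserstein order $\Theta_C(a)$ for fixed nonzero $C$. Using the entropy interpolation of Ascolani, Lavenant and Zanella [4], Ferudun [1, Theorem 1.1] proved

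$$t_{\rm mix}(\epsilon)\lesssim\big(d\log d+adW+ac_{\max}d^2\log d\big)\log(1/\epsilon)\qquad(\epsilon\le1/4), \tag{1}$$

leaving open the optimal dependence on the dimension and the graph. Cutoff is known for related interface models without walls [5, 6]. For nonnegatively curved diffusions and the proximal sampler, it follows from the product condition $t_{\rm mix}/t_{\rm rel}\to\infty$ [7, 8]. A general criterion uses a local Poincaré constant in place of $t_{\rm rel}$ [9]. Here we must handle both the walls and the randomness of the scan.

Put

$$w_i=\max\{1,2ac_i\},\qquad \Sigma_{ij}=\sqrt{w_iw_j}\,\mathrm{Cov}_\pi(x_i,x_j).$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. We call $\chi=\lambda_1$ the *susceptibility*, and write $\bar\chi=\max\{1,\chi\}$. Lemma 2.2 shows that $\bar\chi\asymp\chi$.

**Theorem 1.1.** *For all $d,C,a$,*

$$d\bar\chi\le t_{\rm rel}\le 2e\,d\bar\chi. \tag{2}$$

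*For every $0<\epsilon\le1/4$,*

$$t_{\rm mix}(\epsilon)\lesssim d\Big[\log d+\chi\log\Big(2+\frac{aW}{\chi}\Big)+\chi\log\frac1\epsilon\Big], \tag{3}$$

$$t_{\rm mix}(\epsilon)\ge t_{\mathbf 1}(\epsilon)\gtrsim d\Big[\log d+\max_k\lambda_k\log(k+1)+\chi\log\frac1\epsilon\Big]. \tag{4}$$

**Corollary 1.2.** *For all $d,C,a$,*

$$t_{\rm mix}(\epsilon)\asymp d\chi\log(1/\epsilon)\quad\text{if }0<\epsilon\le\frac1{2d},\qquad t_{\rm mix}(1/4)\lesssim d\min\{\log d+aW,\ e^{ac_{\max}}\log d\}.$$

For example, if $ac_{\max}$ is a positive constant, the mixing time has order $d\log d$, whereas (1) gives $d^2\log d$. The next theorem describes the dependence on the accuracy more finely.

**Theorem 1.3.** *For each $0<\epsilon\le1/4$ there is $K_\epsilon$, depending only on $\epsilon$, such that for all $d,C,a$,*

$$t_{\mathbf 1}(\epsilon)-t_{\mathbf 1}(1-\epsilon)\le K_\epsilon\sqrt{t_{\rm rel}\,t_{\mathbf 1}(\epsilon)}, \tag{5}$$

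$$t_{\rm mix}(\epsilon)-t_{\rm mix}(1-\epsilon)\le K_\epsilon\,t_{\rm rel}\Big[ac_{\max}+\log\Big(2+\frac{t_{\rm mix}(\epsilon)}{t_{\rm rel}}\Big)\Big]. \tag{6}$$

A sequence of chains has *cutoff* if the ratio of its mixing times at accuracies $1-\epsilon$ and $\epsilon$ tends to one for every $0<\epsilon\le1/4$.

**Corollary 1.4.** *Consider any sequence of triples $(d,C,a)$.*

1. *Cutoff from $\mathbf 1$ occurs if and only if $t_{\mathbf 1}(1/4)/t_{\rm rel}\to\infty$.*
2. *Worst-start cutoff occurs if $t_{\rm mix}(1/4)/((1+ac_{\max})t_{\rm rel})\to\infty$. This holds whenever $d\to\infty$ and $ac_{\max}\le\frac12\log\log d$.*

Theorem 1.1 occupies Sections 2–5, and Theorem 1.3 occupies Sections 6–7. Section 8 contains the corollaries and a sharp example.

## 2 One coordinate and the susceptibility

Put $J=2aC$ and $\kappa_i=2ac_i=\sum_jJ_{ij}$, so that $\sum_i\kappa_i=4aW$. Let $o=\mathbf 1/2$, and use the dual norms $\|z\|^2=\sum_iw_iz_i^2$ and $\|u\|_*^2=\sum_iu_i^2/w_i$.

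Given the other coordinates, $x_i$ has density $g(t)\propto e^{bt-\kappa_it^2/2}$ on $[0,1]$, where $b=(Jx)_i\in[0,\kappa_i]$. Let $\bar t$ be its mean and $\tau(t)=g(t)^{-1}\int_t^1(u-\bar t)g(u)\,du$ its Stein kernel. Write $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ for moments under $g$. For $F\in C^1(Q)$ and $j\ne i$, differentiation and integration by parts give

$$\partial_jP_iF=P_i\partial_jF+J_{ij}\mathrm{Cov}_i(x_i,F),\qquad \partial_iP_iF=0,\qquad \mathrm{Cov}_i(x_i,F)=P_i(\tau\,\partial_iF). \tag{7}$$

The bound on $\tau$ below is a quantitative form of [3, Lemma 3.3].

**Lemma 2.1.** *Let $\vartheta=1-\frac12e^{-ac_{\max}}$. Then $e^{-ac_i}\le g\le\min\{e^{ac_i},\sqrt{ew_i}\}$ and $0\le\tau\le\vartheta/w_i$. Moreover,*

$$\mathrm{Var}_iF\le w_i^{-1}P_i[(\partial_iF)^2],\qquad \int_0^1e^{r(t-\bar t)}g(t)\,dt\le e^{r^2/(2w_i)}\quad(r\in\mathbb R). \tag{8}$$

*Proof.* We have $g\propto e^{-\kappa_i(t-t_0)^2/2}$ for some $t_0\in[0,1]$. This exponential lies in $[e^{-ac_i},1]$, and it is at least $e^{-1/2}$ on a subinterval of length $w_i^{-1/2}$. The bounds on $g$ follow.

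Clearly $\tau\ge0$. The function $g(1-\kappa_i\tau)$ has derivative $(b-\kappa_i\bar t)g$, so it is monotone. It equals $g$ at both endpoints, and therefore $\kappa_i\tau\le1-e^{-\kappa_i/2}$. This gives $w_i\tau\le\vartheta$ if $\kappa_i\ge1$, and $\tau\le1/2\le\vartheta$ if $0<\kappa_i<1$. If $\kappa_i=0$, then $\tau=t(1-t)/2$.

Hoeffding's formula reads $\mathrm{Var}_iF=\iint k(u,t)F'(u)F'(t)\,du\,dt$, where $k\ge0$ is symmetric and $\int k(u,t)\,du=\tau(t)g(t)$. Cauchy–Schwarz gives the first part of (8). If $M(r)$ is the integral in the second part, the last identity in (7) gives $|M'(r)|\le|r|M(r)/w_i$, which integrates to the claim. $\square$

**Lemma 2.2.** *The susceptibility satisfies*

$$\max\Big\{\frac1{33},\ \frac{\sum_iw_i}{96d^2}\Big\}\le\chi\le\min\{2+aW,\ 2e^{ac_{\max}}\}.$$

*Proof.* A density bounded by $\sqrt{ew_i}$ has variance at least $1/(12ew_i)$. Hence $\chi\ge\Sigma_{ii}\ge1/33$.

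Contraction towards $o$ does not increase $V$. The concentric cube of side $1-1/(2d)$ therefore has probability at least $(1-1/(2d))^d\ge1/2$. Given all differences $x_i-x_1$, the variable $x_1$ is uniform on an interval of length $1-\max_ix_i+\min_ix_i$. Thus

$$\chi\sum_iw_i\ge\mathrm{Var}_\pi\Big(\sum_iw_ix_i\Big)\ge\frac{(\sum_iw_i)^2}{96d^2}.$$

By the FKG inequality, $\Sigma$ has nonnegative entries. Its Perron vector yields $f=u\cdot x$ with $u\ge0$, $\|u\|_*=1$ and $\mathrm{Cov}_\pi(x_i,f)=\chi u_i/w_i$. Put $r_i=P_ix_i$. Conditioning on $x_{-i}$ gives

$$\chi u_i/w_i\le u_i/w_i+\mathrm{Cov}_\pi(r_i,f). \tag{9}$$

By (7), $0\le\partial_jr_i\le\vartheta J_{ij}/w_i$. So FKG gives $\mathrm{Cov}_\pi(r_i,f)\le\vartheta\,\mathrm{Cov}_\pi((Jx)_i,f)/w_i$. Choosing $i$ to maximize $u_i/w_i$, we get $\chi\le1+\vartheta\chi$, that is, $\chi\le2e^{ac_{\max}}$.

Finally, $r_i(o)=1/2$, so $|r_i-1/2|\le\kappa_i/(2w_i)$ and $|\sum_iu_i(r_i-1/2)|\le\sqrt{aW}$. Multiplying (9) by $u_i$ and summing gives $\chi\le1+\sqrt{aW\chi}$. Hence $\chi\le2+aW$. $\square$

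## 3 Entropy decay and the upper bounds

We use the following consequence of the Ding–Song–Sun inequality [10], in its extension to continuous spins [11, 12]. This form is stated in [13, (3.1)].

> Let $A$ be symmetric with nonpositive off-diagonal entries, and let $\Phi(y)=z\cosh(\beta y)$ with $z,\beta>0$. For the measures on $\mathbb R^d$ proportional to $\exp\{-\frac12y\cdot Ay+h\cdot y-\sum_i\Phi(y_i)\}$, one has $\mathrm{Cov}_h(y_i,y_j)\le\mathrm{Cov}_0(y_i,y_j)$ for all $h\in\mathbb R^d$ and all $i,j$.

Take $z=e^{-\beta/2}$ and let $\beta\to\infty$. By dominated convergence, the inequality also holds with hard walls at $\pm1/2$ in place of $\Phi$.

The idea of deriving entropy bounds from the susceptibility through this inequality is due to Bauerschmidt and Dagallier [14]. We implement it with the entropic stability argument of Chen and Eldan [15]. For $0\le s\le1$ and $h\in\mathbb R^d$, define on $Q$

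$$\pi_{s,h}(dx)\propto\exp\{-V(x)-\tfrac s2\|x-o\|^2+h\cdot x\}\,dx,$$

and let $\Sigma_{s,h}$ be its covariance matrix, rescaled like $\Sigma$.

**Lemma 3.1.** *The largest eigenvalue of $\Sigma_{s,h}$ is at most $\min\{\chi,1/s\}$.*

*Proof.* In the variables $y=x-o$, the measure $\pi_{s,0}$ is an even ferromagnet. Entrywise, $0\le\Sigma_{s,h}\le\Sigma_{s,0}\le\Sigma$. The first inequality is FKG, and the second was just quoted. The third follows by differentiating in $s$, since $\mathrm{Cov}(y_iy_j,y_k^2)\ge0$ by Griffiths' second inequality. This gives the bound $\chi$. The bound $1/s$ is the Brascamp–Lieb inequality. $\square$

Write $D_i(\mu\mid\rho)=\mathrm{KL}(\mu\mid\rho)-\mathrm{KL}(\mu_{-i}\mid\rho_{-i})$. Convexity of relative entropy gives

$$\mathrm{KL}(\mu P\mid\pi)\le\mathrm{KL}(\mu\mid\pi)-\frac1d\sum_iD_i(\mu\mid\pi). \tag{10}$$

The next lemma is the interpolation of [4], in the cube form of [1, Lemma 3.1].

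**Lemma 3.2.** *Let $\mu$ have a smooth positive density on $Q$. Then, for $0\le\theta\le1$ and $h\in\mathbb R^d$,*

$$\sum_iD_i(\mu\mid\pi)\ge\theta\,\mathrm{KL}(\mu\mid\pi)-2aW\theta^2,\qquad \sum_iD_i(\mu\mid\pi_{1,h})\ge\tfrac12\mathrm{KL}(\mu\mid\pi_{1,h}).$$

*Proof.* Let $\rho=\pi_{s,h}=e^{-U}dx$, and let $F$ be the Knothe–Rosenblatt diffeomorphism of $Q$ carrying $\mu$ to $\rho$. Let $S_i$ replace $x_i$ by $(1-\theta)x_i+\theta F_i(x)$. It preserves $\mu_{-i}$, so $\mathrm{KL}(\mu_{-i}\mid\rho_{-i})\le\mathrm{KL}((S_i)_\#\mu\mid\rho)$. By change of variables,

$$D_i(\mu\mid\rho)\ge\int\big[\log(1-\theta+\theta\partial_iF_i)+U-U\circ S_i\big]d\mu,\qquad \mathrm{KL}(\mu\mid\rho)=\int\Big[\sum_i\log\partial_iF_i+U-U\circ F\Big]d\mu .$$

The first logarithm is at least $\theta\log\partial_iF_i$. Since $\partial_{ii}U=\kappa_i+sw_i$ and $U-\frac s2\|\cdot\|^2$ is convex,

$$\sum_i(U\circ S_i-U)\le\theta(U\circ F-U)+\frac12\sum_i\big[\theta^2(\kappa_i+sw_i)-\theta sw_i\big](F_i-x_i)^2 .$$

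For $s=0$, use $|F_i-x_i|\le1$. For $s=1$ and $\theta=1/2$, every bracket in the last sum is nonpositive. $\square$

**Proposition 3.3.** *If $\mu$ has a bounded density, then $\mathrm{KL}(\mu\mid\pi)\le2e\bar\chi\sum_iD_i(\mu\mid\pi)$.*

*Proof.* By bounded approximation, assume that the density is smooth and positive. Observe $Y_i(s)=s\sqrt{w_i}(X_i-1/2)+B_i(s)$, where $B$ is an independent standard Brownian motion. Let $\mu^s$ and $\pi^s$ be the posteriors of $X$ at time $s$ for the priors $\mu$ and $\pi$. Then $\pi^s$ has the form $\pi_{s,h}$.

Put $\eta(s)=\mathbb E\,\mathrm{KL}(\mu^s\mid\pi^s)$, with $X\sim\mu$. By the chain rule, $\eta(0)-\eta(s)$ is the relative entropy between the two laws of the observed path. Girsanov's formula therefore gives

$$\eta'(s)=-\tfrac12\,\mathbb E\,\|\mathrm{mean}(\mu^s)-\mathrm{mean}(\pi^s)\|^2 .$$

Lemma 3.1 bounds the Hessian of the log-Laplace transform of $\pi^s$ everywhere. By the variational formula for entropy, the squared norm is thus at most $2\min\{\bar\chi,1/s\}\,\mathrm{KL}(\mu^s\mid\pi^s)$. Since $\int_0^1\min\{\bar\chi,1/s\}\,ds=1+\log\bar\chi$, we obtain $\eta(0)\le e\bar\chi\,\eta(1)$.

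Lemma 3.2 gives $\eta(1)\le2\sum_i\mathbb ED_i(\mu^1\mid\pi^1)$. By the chain rule again, $\mathbb ED_i(\mu^1\mid\pi^1)$ equals $\mathrm{KL}(\mu\mid\pi)$ minus the relative entropy between the two laws of $(X_{-i},Y(1))$. This is at most $D_i(\mu\mid\pi)$ by data processing. $\square$

*Proof of the upper bounds in Theorem 1.1.* Linearizing Proposition 3.3 at $\mu=\pi$ gives $\mathrm{Var}_\pi f\le2e\bar\chi\sum_i\pi(\mathrm{Var}_if)$. This is the upper bound in (2).

For (3) we sharpen the coverage decomposition of [1, Lemma 2.1]. In $\lceil d\log(2d/\epsilon)\rceil$ steps, all coordinates are updated with probability at least $1-\epsilon/2$. Let $\mu$ be the law conditional on this event, from any fixed start.

For a fixed covering scan, the update values have a smooth positive joint density, which is a product of conditional densities. Bound the factor for the last update of each coordinate $i$ by $e^{ac_i}$. Then integrate out all other values in reverse time order; each integral equals one. So $\mu$ has a smooth positive density bounded by $e^{2aW}$. The density of $\pi$ is at least $e^{-aW}$, and hence

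$$h_n:=\mathrm{KL}(\mu P^n\mid\pi)\le h_0\le3aW.$$

If $aW=0$ we are done. Otherwise, apply (10) and Lemma 3.2 with $\theta=h_n/(4aW)$ to the smooth positive law $\mu P^n$. This gives $h_{n+1}\le h_n-h_n^2/(8daW)$, so $h_n\le8daW/n$. In particular, $h_{\lceil d\chi\rceil}\le8aW/\chi$.

By Proposition 3.3, each later step multiplies the entropy by at most $1-1/(2ed\bar\chi)$. After another $\lceil2ed\bar\chi\log(1+16aW/(\chi\epsilon^2))\rceil$ steps, it is at most $\epsilon^2/2$. Pinsker's inequality bounds the distance of this branch by $\epsilon/2$, and the uncovered branch adds at most $\epsilon/2$. Since $\chi\ge1/33$, the total time satisfies (3). $\square$

## 4 Variance along a prescribed scan

For a word $\omega=(\omega_1,\dots,\omega_n)$ in the letters $1,\dots,d$, put $P_\omega=P_{\omega_1}\cdots P_{\omega_n}$. A short random scan misses some coordinates, so it need not turn bounded functions into Lipschitz ones. We therefore allow a small remainder in each direction.

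Call $G\in C^1(Q)$ *$(\alpha,\beta)$-regular* if there are $G_1,\dots,G_d\in C^1(Q)$ such that, at every point,

$$\sum_i(\partial_iG_i)^2/w_i\le\alpha,\qquad\sum_i(G-G_i)^2\le\beta .$$

**Lemma 4.1.** *Let $G$ be $(\alpha,\beta)$-regular, let $\omega$ be a uniform word of length $n$, and let $T\ge\max\{n/d,\frac14\log d\}$. For every $x\in Q$,*

$$\mathbb E\,\mathrm{Var}_{P_\omega(x,\cdot)}G\lesssim T\alpha+T^2\beta, \tag{11}$$

$$\mathrm{Var}_{P^n(x,\cdot)}G\lesssim e^{2ac_{\max}}(T\alpha+T^2\beta). \tag{12}$$

*Proof.* First fix $\omega$, and let $N$ be the largest multiplicity of a letter. Let $X_0=x,X_1,\dots,X_n$ be the chain along $\omega$. For $F\in C^1(Q)$ put

$$F^k=P_{\omega_{k+1}}\cdots P_{\omega_n}F,\qquad b_k(F)=\|F^k(X_k)-F^{k-1}(X_{k-1})\|_2 .$$

These are norms of martingale increments, so $\sum_kb_k(F)^2=\mathrm{Var}\,F(X_n)$. By (7) and (8),

$$\|\partial_iF^{l-1}(X_{l-1})\|_2\le\|\partial_iF^l(X_l)\|_2+J_{i\omega_l}\,b_l(F)/\sqrt{w_{\omega_l}}, \tag{13}$$

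and the left side vanishes if $i=\omega_l$. Define

$$y_l=\frac{b_l(G)}{\sqrt{w_{\omega_l}}},\qquad B_i=G-G_i,\qquad \rho_i=\frac{\|\partial_iG_i(X_n)\|_2}{\sqrt{w_i}}+2\sqrt N\,\|B_i(X_n)\|_2 .$$

Fix $k$ and write $i=\omega_k$. Let $k'$ be the next occurrence of $i$, or $n+1$ if there is none. Put $A_k=G^k$ if $k'\le n$ and $A_k=G_i^k$ otherwise, and let $q_k=\|\partial_iA_k(X_k)\|_2$. We claim that

$$\max\{q_k,w_iy_k\}\le\sum_{k<l<k'}J_{i\omega_l}y_l+\sqrt{w_i}\,\rho_i\,1_{\{k'=n+1\}}. \tag{14}$$

If $k'\le n$, iterate (13) with $F=G$, and note that $w_iy_k\le q_k$ by (8). If $k'=n+1$, iterate it with $F=G_i$ and use $b_l(G_i)\le b_l(G)+b_l(B_i)$. Since $\sum_lJ_{i\omega_l}^2/w_{\omega_l}\le Nw_i$, the terms involving $B_i$ total at most $\sqrt{Nw_i}\|B_i(X_n)\|_2$. In this case (8) gives $w_iy_k\le q_k+\sqrt{w_i}\|B_i(X_n)\|_2$. This proves (14).

Define $\bar y_n,\dots,\bar y_1$ successively by making $w_i\bar y_k$ equal to the right side of (14), with $\bar y$ in place of $y$. Then $y_k\le\bar y_k$ and $q_k\le w_i\bar y_k$. Put $z^k_j=\sum_{l\ge k,\,\omega_l=j}\bar y_l$. Summing the defining equations over the occurrences of $i=\omega_k$ from time $k$ onwards gives

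$$w_iz_i^k=(Jz^k)_i+\sqrt{w_i}\,\rho_i .$$

Thus $z^k$ is obtained from $z^{k+1}$ by maximizing, in coordinate $i$, the quadratic

$$\Psi(z)=2\sum_j\sqrt{w_j}\,\rho_jz_j-\|z\|^2+z\cdot Jz .$$

The gain is $w_i\bar y_k^2$. Since $z^{n+1}=0$ and $z\cdot Jz\le\|z\|^2$,

$$S:=\sum_kw_{\omega_k}\bar y_k^2=\Psi(z^1)\le2\sum_k\rho_{\omega_k}\sqrt{w_{\omega_k}}\,\bar y_k\le2\Big(NS\sum_j\rho_j^2\Big)^{1/2}.$$

Consequently $\mathrm{Var}\,G(X_n)\le S\le8N\alpha+32N^2\beta$. For a uniform word, $\mathbb Ee^N\le de^{2n/d}\le e^{6T}$, so $\mathbb EN^2\lesssim T^2$. This proves (11).

For (12), let expectations include the scan. The martingale decomposition for $P$, followed by Jensen's inequality in the later letters, gives

$$\mathrm{Var}\,G(X_n)\le\sum_k\mathbb E\big(P^{n-k}G(X_k)-P^{n-k}G(X_{k-1})\big)^2\le\sum_k\mathbb E\big(G^k(X_k)-G^k(X_{k-1})\big)^2 .$$

With $i=\omega_k$, the last square is at most three times

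$$\big(A_k(X_k)-A_k(X_{k-1})\big)^2+1_{\{k'=n+1\}}B_i^k(X_k)^2+B_i^k(X_{k-1})^2 .$$

The first term is at most $\int_0^1(\partial_iA_k)^2dx_i\le e^{ac_i}P_i[(\partial_iA_k)^2](X_{k-1})$. Since $q_k\le w_i\bar y_k$ and $w_i\le e^{ac_i}$, these terms contribute at most $e^{2ac_{\max}}\mathbb ES$. Each letter has at most one last occurrence, so by Jensen's inequality the second terms contribute at most $\beta$. Finally, $\sum_i(B_i^k)^2\le\beta$ pointwise, and $\omega_k$ is independent of $X_{k-1}$ and the later letters. The third terms therefore contribute at most $\beta n/d$. $\square$

## 5 Monotonicity and the lower bounds

By (7), each $P_i$ preserves coordinatewise increasing $C^1$ functions. The first part of the next lemma is the censoring inequality of Peres and Winkler [16], whose proof carries over to the cube.

**Lemma 5.1.** *If $F\in C^1(Q)$ is increasing, inserting a letter anywhere in $\omega$ cannot increase $P_\omega F(\mathbf 1)$. If $\Delta_{\mathbf 1}(t)>\epsilon$, some smooth increasing $\psi:Q\to[0,1]$ satisfies $P^t\psi(\mathbf 1)>\pi\psi+\epsilon$.*

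*Proof.* Suppose that $\nu$ has a smooth increasing density $f$ relative to $\pi$. Then $\nu P_i$ has the increasing density $P_if$, and $\nu F-\nu P_iF=\pi(\mathrm{Cov}_i(f,F))\ge0$. Applying this at the insertion point proves the first claim with $\nu$ in place of $\delta_{\mathbf 1}$. Now take $f\propto e^{r\sum_ix_i}$ and let $r\to\infty$, so that $\nu\to\delta_{\mathbf 1}$ weakly.

By lower semicontinuity, $\mathrm{TV}(\nu P^t,\pi)>\epsilon$ for large $r$. This distance is attained on $\{P^tf>1\}$. Take for $\psi$ a smooth increasing function of $P^tf$ that approximates the indicator of this set, and use $P^t\psi(\mathbf 1)\ge\nu P^t\psi$. $\square$

Censoring lets us control the scan by Aldous's argument for monotone hitting times [17, Lemma 1].

**Lemma 5.2.** *Let $F\in C^1(Q)$ be increasing and $c\in\mathbb R$. For independent uniform letters, let $\zeta$ be the first $k\ge0$ with $P_{\omega_1}\cdots P_{\omega_k}F(\mathbf 1)\le c$. If $\mathbb P(\zeta\le n)\ge q>0$ for some $n\ge1$, then*

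$$\mathrm{Var}\,\zeta\le\frac{dn}q,\qquad \mathbb P(\zeta>u)\le\exp\Big(\frac{n/q-u/2}{d}\Big)\quad(u\in\mathbb N).$$

*Proof.* By Lemma 5.1, the set of words satisfying the stopping inequality is closed under insertion. Splitting the scan into independent blocks of length $n$ gives $\mathbb E\zeta\le n/q$.

Let $h(\omega)$ be the expected remaining time after the prefix $\omega$. Closure under insertion gives $h(\omega i)\le h(\omega)$, and before stopping we have $\sum_i(h(\omega)-h(\omega i))=d$. The successive decrements $Z_k$ of $h$ therefore lie in $[0,d]$ and have conditional mean one, for $k\le\zeta$. Their sum is $\mathbb E\zeta$.

Thus $\mathbb E\zeta-\zeta=\sum_{k\le\zeta}(Z_k-1)$ is a stopped martingale with conditional variances at most $d$. This gives $\mathrm{Var}\,\zeta\le d\,\mathbb E\zeta$. Also $e^{-Z_k/d}\le1-Z_k/(2d)$, so iterated conditioning gives $e^{-\mathbb E\zeta/d}\,\mathbb P(\zeta>u)\le(1-1/(2d))^u$. $\square$

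*Proof of the lower bounds in Theorem 1.1.* By (8), the Dirichlet form of $u\cdot x$ is at most $\|u\|_*^2/d$. Hence $t_{\rm rel}\ge d\chi$. The Dirichlet form of $x_1$ is at most $\mathrm{Var}_\pi(x_1)/d$, so also $t_{\rm rel}\ge d$. This completes (2).

Reflection gives $\Delta_{\mathbf 0}=\Delta_{\mathbf 1}$. For increasing $F\in C^1(Q)$, it follows that

$$\mathrm{osc}(P^tF)=P^tF(\mathbf 1)-P^tF(\mathbf 0)\le2\Delta_{\mathbf 1}(t)\,\mathrm{osc}(F).$$

This bound can be iterated, and differences of such functions are dense in $L^2(\pi)$. The spectral theorem gives $(1-1/t_{\rm rel})^t\le2\Delta_{\mathbf 1}(t)$.

If $n\le\frac d4\log d$, the number of coordinates not yet updated has mean at least $\sqrt d$ and variance at most its mean. With probability at least $1-1/\sqrt2>1/4$, the chain from $\mathbf 1$ is then in the null set $\{\max_ix_i=1\}$. So, for $\epsilon\le1/4$,

$$t_{\mathbf 1}(\epsilon)\ge\max\Big\{\frac{t_{\rm rel}}2\log\frac1{2\epsilon},\ \frac d4\log d\Big\}. \tag{15}$$

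It remains to obtain the middle term of (4). Put $t=t_{\mathbf 1}(1/4)$ and $T=t/d$. Let $f=u\cdot(x-o)$ with $u\ge0$ and $\|u\|_*=1$. This function is $(1,0)$-regular, and $P^t(\mathbf 1,\{f\le0\})\ge1/4$ because $\pi(f\le0)=1/2$. By (11) and Chebyshev's inequality given the scan, there is $c\asymp\sqrt T$ with $\mathbb P(P_\omega f(\mathbf 1)\le c)\ge1/8$ for a uniform word of length $t$.

Lemma 5.2 now gives $\mathbb P(\zeta>24t)\le e^{-4T}\le1/d$. By Lemma 2.2, $f\le5d\sqrt\chi$ on $Q$. Hence

$$P^{24t}f(\mathbf 1)\le c+5\sqrt\chi\lesssim\sqrt T.$$

Put $m_i=(P^{24t}x_i)(\mathbf 1)-1/2$. Monotonicity and reflection give $|P^{24t}x_i-1/2|\le m_i$ on $Q$. Optimizing over $u$ gives $\|m\|^2\lesssim T$.

Let $v_j$ be orthonormal eigenvectors of $\Sigma$, and put $f_j=\sum_iv_{ji}\sqrt{w_i}\,x_i$. Then $f_j$ has variance $\lambda_j$ and Dirichlet form at most $1/d$. If $\lambda_k\ge1$, Jensen's inequality for the spectral measures yields

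$$T\gtrsim\sum_iw_i\mathrm{Var}_\pi(P^{24t}x_i)=\sum_j\mathrm{Var}_\pi(P^{24t}f_j)\ge\sum_{j\le k}\lambda_j\Big(1-\frac1{d\lambda_j}\Big)^{48t}\ge k\lambda_ke^{-96T/\lambda_k}.$$

Thus $T\gtrsim\lambda_k\log(k+1)$. If $\lambda_k<1$, this already follows from (15). $\square$

## 6 A nearly Lipschitz test function

We now smooth a test function and take its logarithm. The logarithm is taken before averaging over the scan. The gradient estimate is a discrete version of Bismut's integration by parts.

**Lemma 6.1.** *Let $\phi:Q\to[0,1]$ be $C^1$, let $H>0$, and let $\sigma$ be a uniform word of length $m=sd$, where $s\ge1$. Define*

$$G_\sigma=H^{-1}\log\big(1+(e^H-1)P_\sigma\phi\big),\qquad G=\mathbb E\,G_\sigma .$$

*Then $P^m\phi\le G\le1$ and $\pi G\le e^H\pi\phi/H$. The function $G$ is $(96/(sH),e^{-s})$-regular, and it is increasing if $\phi$ is.*

*Proof.* For $y\in[0,1]$ we have $y\le H^{-1}\log(1+(e^H-1)y)\le\min\{1,e^Hy/H\}$. So only regularity needs proof. Let $E_i$ be the event that $i$ occurs in $\sigma$. Put $p=\mathbb P(E_i^c)\le e^{-s}<1/2$ and $G_i=\mathbb E[G_\sigma\mid E_i]$.

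*The remainder.* The covariance matrix of the indicators $1_{E_i}$ has diagonal $p(1-p)$ and a common off-diagonal entry in $[-p^2,0]$. Its norm is therefore at most $p$. Since $G_i-G=\mathrm{Cov}(1_{E_i},G_\sigma)/(1-p)$ and $\mathrm{Var}\,G_\sigma\le1/4$, we get $\sum_i(G-G_i)^2\le p$.

*The derivative for a fixed word.* Fix $x\in Q$, $v\in\mathbb R^d$ and $\sigma$, and let $X_k$ be the chain from $x$ along $\sigma$. Put $\delta_j(0)=v_j1_{E_j}$. At step $k$, with $i=\sigma_k$, change only coordinate $i$ of $\delta$, by

$$\delta_i(k)=\tau_k\,(J\delta(k-1))_i ,$$

where $\tau_k$ is the Stein kernel of that update, evaluated at the new value. Define $z(k)$ by the same rule, with $1/w_i$ in place of $\tau_k$ and with $z_j(0)=|v_j|$. Then $|\delta_j(k)|\le z_j(k)$, and $z(k)$ depends only on the first $k$ letters.

Let $n_j(k)$ be the first occurrence of $j$ after time $k$, or $m+1$ if there is none. Put

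$$\theta_j(k)=\begin{cases}1-n_j(k)/(m+1)&\text{if }j\in\{\sigma_1,\dots,\sigma_k\},\\ 1&\text{otherwise,}\end{cases}\qquad u_j(k)=\theta_j(k)\delta_j(k).$$

Then $\theta_j$ and $u_j$ change only when $j$ is updated. Moreover, $u(0)=\delta(0)$ and $u(m)=0$.

Let $F=e^{-H}+(1-e^{-H})\phi$, so that $G_\sigma=1+H^{-1}\log P_\sigma F$. Put $F^k=P_{\sigma_{k+1}}\cdots P_{\sigma_m}F$. Let $\xi_k$ be the $k$th update value minus its conditional mean, and set

$$\gamma_k=\sum_jJ_{\sigma_kj}\big(\theta_j(k)-\theta_{\sigma_k}(k)\big)\delta_j(k-1).$$

The identities (7) give

$$\mathbb E\big[u(k-1)\cdot\nabla F^{k-1}(X_{k-1})\big]=\mathbb E\big[u(k)\cdot\nabla F^k(X_k)\big]+\mathbb E\big[\gamma_k\xi_kF(X_m)\big].$$

Summing, $\delta(0)\cdot\nabla P_\sigma F(x)=\mathbb E[MF(X_m)]$, where $M=\sum_k\gamma_k\xi_k$. The coefficients $\gamma_k$ are predictable. By (8) and Cauchy–Schwarz, $\mathbb Ee^{rM}\le e^{r^2R/2}$, where

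$$R=\sum_k\sum_jJ_{\sigma_kj}\big(\theta_j(k)-\theta_{\sigma_k}(k)\big)^2z_j(k-1)^2$$

is determined by $\sigma$ and $v$. Apply Jensen's inequality under the law weighted by $F(X_m)/P_\sigma F(x)$, a density bounded by $e^H$. This gives $r\,\delta(0)\cdot\nabla\log P_\sigma F(x)\le H+r^2R/2$ for all real $r$. Hence

$$|\delta(0)\cdot\nabla G_\sigma(x)|\le\sqrt{2R/H}. \tag{16}$$

*Averaging over the word.* Since $\sum_i(Jz)_i^2/w_i\le\|z\|^2$, we have $\mathbb E\|z(k)\|^2\le\|v\|^2$. Given the first $k$ letters, each $n_j(k)-k$ has second moment at most $2d^2$.

Consider first the terms of $R$ in which $j$ occurs before time $k$. The squared difference of the $\theta$'s has conditional mean at most $4d^2/m^2$, and averaging $J_{\sigma_kj}$ over $\sigma_k$ gives at most $w_j/d$. These terms contribute at most $4\|v\|^2/s$ to $\mathbb ER$.

In the other nonzero terms, $z_j(k-1)=|v_j|$ and $\theta_j(k)=1$. They contribute at most

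$$\|v\|^2\sum_{k\ge1}\frac1d\Big(1-\frac1d\Big)^{k-1}\frac{2k^2+4d^2}{m^2}\le\frac{8\|v\|^2}{s^2}.$$

So $\mathbb ER\le12\|v\|^2/s$, and (16) gives

$$\Big|\sum_iv_i\partial_iG_i(x)\Big|=\frac{|\mathbb E[\delta(0)\cdot\nabla G_\sigma(x)]|}{1-p}\le\sqrt{\frac{96}{sH}}\,\|v\|.$$

As $v$ is arbitrary, the proof is complete. $\square$

## 7 Mixing windows

As in [7, 8], we combine a variance bound for the time-$n$ law with a smoothing estimate. From the corner, Lemma 5.2 controls the remaining randomness of the scan.

*Proof of Theorem 1.3.* Let $L$ be sufficiently large in terms of $\epsilon$ alone. For (5), take $x=\mathbf 1$ and

$$t=t_{\mathbf 1}(\epsilon),\qquad m=\lceil L\sqrt{t\,t_{\rm rel}}\rceil,\qquad H=m/(2t_{\rm rel}).$$

For (6), take

$$t=t_{\rm mix}(\epsilon),\qquad \Lambda=e^{2ac_{\max}}(2+t/t_{\rm rel}),\qquad m=\lceil Lt_{\rm rel}\log\Lambda\rceil,\qquad H=L\Lambda,$$

and choose $x$ with $\Delta_x(t-1)>\epsilon$. In both cases put $T=t/d$ and $s=m/d$. By (15) and $t_{\rm rel}\ge d$, we have $T\ge\frac14\log d$, $s\ge1$ and $H\ge L/4$.

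It suffices to prove $t-t_x(1-\epsilon)\le3m+1$. We may therefore assume that $n=t-1-3m\ge1$.

*A rare set.* Choose a smooth $\psi:Q\to[0,1]$ with $P^{t-1}\psi(x)>\pi\psi+\epsilon$. For (5), choose it increasing, by Lemma 5.1. We claim that $A=\{P^m\psi>\pi\psi+\epsilon/2\}$ satisfies $\pi(A)\le e^{-2H}$.

For (5), the spectral gap and Chebyshev's inequality give $\pi(A)\le\epsilon^{-2}e^{-4H}$, which suffices. For (6), the law $\pi(\cdot\mid A)P^m$ is at distance at least $\epsilon/2$ from $\pi$. Pinsker's inequality, (10), Proposition 3.3 and (2) then give

$$\log\frac1{\pi(A)}\ge\frac{\epsilon^2}2e^{m/(2e\,t_{\rm rel})}\ge\frac{\epsilon^2}2\Lambda^{L/(2e)}\ge2L\Lambda ,$$

where the last step uses $\Lambda\ge2$ and the size of $L$.

*The test function.* Put $\phi=(P^m\psi-\pi\psi-\epsilon/2)_+^2$ and $\eta=\epsilon^2/4$. Then $\pi\phi\le e^{-2H}$, and $P^{t-1-m}\phi(x)\ge\eta$ by Jensen's inequality. Lemma 6.1 provides an $(\alpha,\beta)$-regular function $G$, with $\alpha=96/(sH)$ and $\beta=e^{-s}$, such that

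$$P^{n+m}G(x)\ge\eta,\qquad \pi(G>\eta/4)\le4e^{-H}/\eta\le\epsilon/4. \tag{17}$$

We show that at time $n+m$ or at time $n$, the chain lies in $\{G\le\eta/4\}$ with probability at most $\epsilon/2$. Its distance from $\pi$ at that time then exceeds $1-\epsilon$, as required.

*The worst start.* With $y=t_{\rm rel}/d\ge1$, our choices give

$$e^{2ac_{\max}}T\alpha\lesssim L^{-2},\qquad e^{2ac_{\max}}T^2\beta\le\Lambda^2y^2\Lambda^{-Ly}\le2^{4-L}.$$

The claim at time $n+m$ follows from (12), (17) and Chebyshev's inequality. This proves (6).

*The corner.* Here $G$ is increasing. Define $\zeta$ as in Lemma 5.2, with $F=G$ and $c=\eta/2$. By Lemma 5.1, $\zeta\le k$ holds exactly when the length-$k$ scan satisfies $P_\omega G(\mathbf 1)\le\eta/2$. Since $G\le1$, (17) gives $\mathbb P(\zeta>n+m)\ge\eta/2$.

Suppose that $\mathbb P(\zeta\le n)\ge\epsilon/4$. Comparing $\zeta$ with an independent copy and using Lemma 5.2, we would get

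$$m^2\eta\epsilon/8\le\mathrm{Var}\,\zeta\le4dt/\epsilon .$$

For large $L$ this contradicts $m^2\ge L^2dt$. So a scan of length $n$ satisfies $P_\omega G(\mathbf 1)>\eta/2$ with probability at least $1-\epsilon/4$.

Finally, $sH\ge L^2T/2$ and $s\ge L\sqrt T$, so $T\alpha+T^2\beta\lesssim L^{-2}$. By (11) and Chebyshev's inequality given the scan,

$$P^n(\mathbf 1,\{G\le\eta/4\})\le\epsilon/4+O\big((\eta L)^{-2}\big)\le\epsilon/2 .$$

This proves (5). $\square$

## 8 Consequences, sharpness and scope

*Proof of Corollary 1.2.* Lemma 2.2 gives $\chi\ge1/33$ and $aW/\chi\le24d^2$. The first two terms in the bracket of (3) are therefore $O(\chi\log d)$. Together with (4), this gives the first claim. For the second, use $\chi\log(2+aW/\chi)\le\chi+aW$ and the two upper bounds in Lemma 2.2. $\square$

*Proof of Corollary 1.4.* For sufficiency, divide (5) by $t_{\mathbf 1}(\epsilon)\ge t_{\mathbf 1}(1/4)$, and divide (6) by $t_{\rm mix}(\epsilon)\ge t_{\rm mix}(1/4)$.

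Conversely, cutoff from $\mathbf 1$ and (15) give $\liminf t_{\mathbf 1}(1/4)/t_{\rm rel}\ge\frac12\log\frac1{2\epsilon}$ for every $\epsilon\le1/4$. The ratio therefore diverges.

For the last assertion, (2), (15) and Lemma 2.2 give $t_{\rm mix}(1/4)/t_{\rm rel}\gtrsim e^{-ac_{\max}}\log d\ge\sqrt{\log d}$. $\square$

To see that every term of (3) is needed, take $a\ge1$ and a graph made of $k\ge1$ disjoint unit edges and $d-2k$ isolated vertices. Then $\Sigma$ is block diagonal, and Lemma 2.2 applied to one edge gives $\lambda_1\asymp\lambda_k\asymp a$. Bounds (3) and (4) agree:

$$t_{\rm mix}(\epsilon)\asymp d\big[\log d+a\log(k+1)+a\log(1/\epsilon)\big]\qquad(0<\epsilon\le1/4).$$

For the same graphs, (1) has order $ad^2\log d\,\log(1/\epsilon)$. For any fixed nonzero $C$, Lemma 2.2 gives $\chi=\Theta_C(a)$ as $a\to\infty$, so Theorem 1.1 also contains [1, Corollary 1.2].

Two questions are not settled here. At constant accuracy, (3) and (4) can leave a gap of order up to $\log d$. We also do not prove that the product condition alone implies worst-start cutoff when $ac_{\max}$ is large.

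The correlation inequality from the preprints [11–13] enters only through Lemma 3.1. The lower bounds, the window (5) and the corner cutoff criterion do not depend on it. All results concern exact conditional updates with a uniform random scan.
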